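\documentclass{amsart}
\usepackage{amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}

\title[Learning with All Templates]{Learning with All Templates: A Complexity Dichotomy for Symmetric Block Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Multiple template learning trains a structured predictor together with a weight for each feature template, but the templates have to be listed. We ask when one can use all of them: the $2^d$ conjunctions of $d$ attributes, or any exponentially large family of kernels with short derivations in a small grammar. We answer this question for every regularizer that is the square of a symmetric norm of the block norms and has an efficiently computable dual norm. Suppose that the norm gives a polynomial discount for spreading weight over copies of one template. Then, for efficiently computable Lipschitz convex losses, there is a fully polynomial randomized approximation scheme. It returns the scores of a nearly optimal model on the training data and on any test inputs supplied with them. For every other such norm, the objective cannot be approximated in polynomial time within $N^{1-\gamma}$ for any $\gamma>0$, where $N$ is the number of scored parts. This assumes that the randomized Exponential Time Hypothesis (ETH) holds at all large input lengths. In particular, the $p$-block norm is tractable for every fixed $p>1$, with running time exponent $O(p/(p-1))$. Under ETH this order of growth is necessary as $p\to1$, and $p=1$ is intractable.
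\end{abstract}

\maketitle

Conditional Random Fields (CRFs) \cite{Lafferty01} and Structural Support Vector Machines (Structural SVMs) \cite{Tsochantaridis05} score an output by adding up the scores of its parts, such as labeled tokens or dependency arcs. The features of a part usually come from templates. A template names a few attributes, for example the previous word and the current tag, and creates one indicator feature for each combination of their values. The choice of templates has a large effect on accuracy, and it is traditionally made by hand.

Mao and Tsang \cite{Mao11} proposed to leave this choice to the learner. Like Martins \emph{et al.}~\cite{Martins10}, they treat each template as a base kernel in Multiple Kernel Learning (MKL) and regularize by a block norm. Their experiments use up to several hundred templates and favor the $p$-block norm \cite{Kloft11} with $1\le p<2$. However, somebody must still write down the list, and every iteration reads all of it. Template design would be unnecessary if the list could contain every template. With $d$ attributes there are $2^d$ templates, so we need to know which regularizers allow training in time polynomial in $d$.

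Exponentially large kernel families have been approached in several ways. Bach \cite{Bach09} uses a hierarchical norm, and Nair \emph{et al.}~\cite{Nair17} carry this over to sequence labeling. The cost then depends on the number of kernels that become active, which need not be small. Cortes \emph{et al.}~\cite{Cortes09} learn products of kernels, but restrict the weights to a product form. Afkanpour \emph{et al.}~\cite{Afkanpour13} sample kernels inside mirror descent, with an additive guarantee that scales with the total size of the gradient over all kernels. The tensor kernels of Salzo \emph{et al.}~\cite{Salzo18} give an exact kernel trick for $\ell_p$ regularization when $p/(p-1)$ is an even integer. On the negative side, Khardon \emph{et al.}~\cite{Khardon05} showed that simulating one particular sparse learner, Winnow, over all monotone conjunctions is \#P-hard. Finally, Lewis weights and their relatives \cite{Cohen15,Jambulapati24,Manoj25} shorten a list while preserving a regularizer, but they start by reading the list.

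In this paper, we settle the question for symmetric block norms with efficiently computable duals. The answer depends only on how the norm treats copies of a template. The $1$-block norm ignores copies, which is one reason why it tolerates redundant templates. The same property turns out to make it intractable. Our contributions are the following.
\begin{itemize}
\item We prove a dichotomy (Theorem~\ref{thm:main}). A norm that rewards copies at a polynomial rate admits a fully polynomial randomized approximation scheme, for any template grammar and any efficiently computable Lipschitz convex loss. Any other norm is hard to approximate within a nearly linear factor, assuming the almost-everywhere form of ETH.
\item We give an algorithm that replaces the whole family by polynomially many of its templates, with multiplicities (Theorem~\ref{thm:reduce}). On the given inputs, one replacement serves all labelings, all losses, and all norms that reward copies at a given rate.
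\item We study the $p$-block norm in detail (Theorem~\ref{thm:p}). Let $p>1$ and $p^*=p/(p-1)$. For $N$ parts, the worst-case exponent of $N$ in the number of templates needed lies between $p^*/2$ and $p^*/2+3$. Under ETH, the exponent of the running time is $\Theta(p^*)$ as $p\to1$. For rational $p$, high-precision solution takes polynomial time if $p^*$ is an even integer and is \#P-hard otherwise.
\end{itemize}

The algorithm combines known devices: peeling of extreme elements \cite{Agarwal08,Koutis14}, spectral spanners \cite{Indyk20} found by exchange \cite{Fedorov72}, and the halving used in quantile sketches \cite{Karnin16}. Compressing a product one factor at a time is familiar from sketches of polynomial kernels \cite{Ahle20}. We understand that a version with Lewis weights has also been used for total variation distances between mixtures, and we do not claim that idea. Our addition is a guarantee on the whole distribution of the kernel values. It survives unions and products, and it controls all the tractable norms.

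Section~\ref{sec:all} presents the model, the dichotomy and the algorithm. Section~\ref{sec:p} treats the $p$-block norm, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Learning with All Templates}\label{sec:all}

\subsection{List v.s. Grammar}\label{sec:grammar}

Let the data contain $N$ \emph{parts}. These may be all token--label pairs, or all candidate arcs, of the training sentences and of any test sentences we wish to decode. A \emph{template} is a map $\phi$ from the parts to a Euclidean space. We identify it with its positive semidefinite (PSD) Gram matrix $K\in\mathbb{R}^{N\times N}$. A \emph{family} is a multiset $\F=\{K_1,\ldots,K_m\}$ of templates.

Suppose that part $i$ has attributes $x_{i1},\ldots,x_{id}$. Let $A_j(i,i')$ be $1$ if $x_{ij}=x_{i'j}$ and $0$ otherwise. The template that conjoins the attributes in $S\subseteq\{1,\ldots,d\}$ has \emph{order} $|S|$. Its Gram matrix $K_S$ is the entrywise product of the $A_j$ with $j\in S$, and $K_\emptyset$ is the all-ones matrix.

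A \emph{grammar} is a directed acyclic graph of $g$ gates, all leading to one output gate. Each gate denotes a family. A leaf holds one rational PSD matrix. The other gates are of three kinds:
\begin{itemize}
\item \emph{union}, $\F\cup\F'$, in which multiplicities add;
\item \emph{conjunction}, $\F\circ\F'=\{K\circ K':K\in\F,K'\in\F'\}$, where $\circ$ is the entrywise product;
\item \emph{pooling}, $\{WKW^T:K\in\F\}$ for a rational $N\times N$ matrix $W$, which shifts features or sums them over neighboring parts.
\end{itemize}
The \emph{derivation size} of a leaf is $1$. For a union it is one plus the maximum over the children, and for the other gates it is one plus the sum. Let $D$ be the derivation size of the output. By induction, the output has $m\le2^{D-1}$ templates.

For example, the family $\F_{d,k}$ of all templates of order at most $k$ is generated by
\[
\F_{0,l}=\F_{j,0}=\{K_\emptyset\},\qquad
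\F_{j,l}=\F_{j-1,l}\cup(\F_{j-1,l-1}\circ\{A_j\}),
\]
with $g=O(dk)$ and $D\le3d+1$. Taking $k=d$ gives all $2^d$ templates. Other leaves give all products of arbitrary base kernels.

\subsection{Model Formulation}

A model $\w=[\w_1;\ldots;\w_m]$ gives part $i$ the score $z_i(\w)=\sum_j\w_j^T\phi_j(i)$. Let $\nu$ be a \emph{symmetric norm}: a norm on finitely supported sequences that is invariant under permutations and sign changes, with $\nu(1,0,\ldots)=1$. Its dual $\nu^*$ is again symmetric, and both are monotone in the absolute values of the entries. We study
\begin{equation}\label{op:main}
\OPT=\inf_{\w}\ \frac12\,\nu\big(\|\w_1\|,\ldots,\|\w_m\|\big)^2+R\big(z(\w)\big),
\end{equation}
and call $\nu(\|\w_1\|,\ldots,\|\w_m\|)$ the norm of the model. The learning problem of \cite{Mao11} has $\nu=\ell_p$ and the structured hinge risk
\[
R(z)=\frac Cn\sum_{l=1}^n\max_{\mathcal{Y}}
\Big[\Delta(\mathcal{Y}_l,\mathcal{Y})+\sum_{i\in\mathcal{Y}}z_i-\sum_{i\in\mathcal{Y}_l}z_i\Big].
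\]
Here $\mathcal{Y}$ ranges over the candidate outputs of example $l$, viewed as sets of parts, and $\mathcal{Y}_l$ is the correct one.

The \emph{input size} $I$ is $N+g+D$ plus the bit length of the matrices and of the description of $R$. We call $R$ \emph{admissible} if it is nonnegative, convex and $2^I$-Lipschitz, satisfies $2^{-I}\le R(0)\le2^I$, and can be evaluated to any requested number of bits in polynomial time. This covers Structural SVMs and CRFs with polynomial-time inference. We call $\nu$ \emph{computable} if $\nu^*$ can be evaluated in the same sense on a vector given as a list of values with multiplicities in binary. An algorithm \emph{approximates within $\rho$} if it outputs a number in $[\OPT,\rho\,\OPT]$ with probability at least $0.9$.

Spreading a unit weight evenly over $a$ copies of a template leaves the scores unchanged, and divides the norm by
\[
\varphi(a)=\frac{1}{\nu(1/a,\ldots,1/a)}=\nu^*(\underbrace{1,\ldots,1}_{a}).
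\]
The function $\varphi$ is nondecreasing. We say that $\nu$ \emph{rewards copies} if there is a positive integer $q$ such that
\begin{equation}\label{eq:reward}
\varphi(2^{i+qb})\ge2^b\varphi(2^i)\qquad\text{for all integers } b\ge q,\ 0\le i\le2^b.
\end{equation}
In words, any large discount can be obtained with polynomially many times more copies. This is a relative of the condition that $\nu^*$ has a finite upper Boyd index \cite{Lindenstrauss79}.

By \emph{ETH} we mean that, for some $\delta_0>0$, no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $v$ clauses in time $O(2^{\delta_0v})$ \cite{Impagliazzo01}. \emph{Almost-everywhere ETH} says that no such algorithm succeeds even for infinitely many $v$. We use this form because a norm may violate (\ref{eq:reward}) only on a sparse set of scales.

\begin{theorem}\label{thm:main}
Let $\nu$ be a computable symmetric norm.
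\begin{itemize}
\item[(a)] Suppose that $\nu$ rewards copies. There is a randomized algorithm that takes a grammar, an admissible $R$ and $\epsilon\in(0,1]$, runs in time $\poly(I,1/\epsilon)$, and returns $z\in\mathbb{Q}^N$ and a number $P$. With probability at least $0.9$, we have $P\le(1+\epsilon)\OPT$, and $z$ is the score vector of a model whose objective in (\ref{op:main}) is at most $P$.
\item[(b)] Suppose that $\nu$ does not reward copies. Under almost-everywhere ETH, no randomized polynomial-time algorithm approximates within $N^{1-\gamma}$, for any $\gamma\in(0,1)$. This holds for the hinge risk with one example and two outputs, and for $\F_{d,k}$ over binary attributes with all templates repeated equally often, where $k$ is part of the input. If $\varphi(a)=a^{o(1)}$, then ETH suffices, and neither repetition nor computability is needed.
\end{itemize}
\end{theorem}

The $p$-block norm has $\varphi(a)=a^{1-1/p}$, so it falls under (a) for $p>1$ and under (b) for $p=1$. The sum of the squared $p$-block and $1$-block norms, also considered in \cite{Mao11}, has bounded $\varphi$ and falls under (b). Smoothness is not what decides the matter. For rational $\beta\in(0,1)$, consider the ordered weighted $\ell_1$ norm $\sum_j(j^\beta-(j-1)^\beta)|x|_{(j)}$, with entries sorted by decreasing magnitude. It is polyhedral in each dimension, yet $\varphi(a)=a^{1-\beta}$. Its dual is $\max_a a^{-\beta}\sum_{j\le a}|x|_{(j)}$, and the maximum is attained at the end of a run of equal values. Hence it falls under (a).

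To compare families, we use the seminorm
\[
\|\alpha\|_\F=\nu^*\Big(\sqrt{\alpha^TK_1\alpha},\ldots,\sqrt{\alpha^TK_m\alpha}\Big),\qquad\alpha\in\mathbb{R}^N.
\]
Two families are \emph{$\epsilon$-equivalent} for $\nu$ if each of their seminorms is at most $1+\epsilon$ times the other.

\begin{proposition}\label{prop:equiv}
Let $\F$ and $\G$ be $\epsilon$-equivalent. For every model on one family there is a model on the other with the same $N$ scores and at most $1+\epsilon$ times the norm.
\end{proposition}
\begin{proof}
Let $Z_\F$ be the compact convex set of score vectors of models of norm at most $1$. We have $\alpha^Tz(\w)=\sum_j\w_j^T\sum_i\alpha_i\phi_j(i)$, and the inner sum has length $\sqrt{\alpha^TK_j\alpha}$. So the support function of $Z_\F$ is $\|\cdot\|_\F$. It follows that $Z_\F\subseteq(1+\epsilon)Z_\G$ and $Z_\G\subseteq(1+\epsilon)Z_\F$.
\end{proof}

\subsection{Template Reduction}

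Sampling templates uniformly does not give an equivalent family. Suppose that the parts realize all $2^k$ patterns of $k$ binary attributes, and that the other attributes are constant. Then the parity labeling cannot be fitted without one particular template of $\F_{d,k}$. Such templates must be protected, even while they are only partly built.

A \emph{spanner} of a list $\mathcal{L}$ of PSD matrices is a sublist $\mathcal{B}$ of at most $2N$ entries such that $K\preceq3\sum_{K'\in\mathcal{B}}K'$ for every $K\in\mathcal{L}$. Section~\ref{sec:complexity} shows how to find one.

Algorithm~\ref{algo:reduce} keeps a short list at each gate. An entry consists of a template, stored with its derivation, and a multiplicity that is a power of two. Among the entries of equal multiplicity, the algorithm protects $t$ disjoint spanners and halves the rest at random. Given a positive integer $h$ and $\epsilon,\delta\in(0,1]$, we take $t$ to be the least power of two such that
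\begin{equation}\label{eq:t}
t\ge\frac{12hD^4\Gamma}{\epsilon},\quad\text{where}\quad
s=D(2Nt+1),\quad\Gamma=N^2\ln(s^2+1)+\ln\frac{2gD}{\delta}.
\end{equation}

\begin{algorithm}
\caption{Template Reduction}\label{algo:reduce}
\begin{algorithmic}[1]
\STATE \textbf{Input}: a grammar, $h$, $\epsilon$, $\delta$
\FOR{each gate, children first}
  \STATE Apply the gate to the lists of its children. A leaf has multiplicity $1$, and a conjunction multiplies multiplicities.
  \FOR{$e=0,\ldots,D-1$}
    \STATE Let $\mathcal{L}$ consist of the entries of multiplicity $2^e$.
    \STATE Repeat $t$ times: find a spanner of $\mathcal{L}$ and take it out of $\mathcal{L}$. Its entries stay in the list of the gate, unchanged.
    \STATE Pair up the entries of $\mathcal{L}$, leaving at most one unpaired. In each pair independently, delete a uniformly random entry and double the multiplicity of the other.
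  \ENDFOR
\ENDFOR
\STATE \textbf{return} the family $\G$ described by the list of the output gate
\end{algorithmic}
\end{algorithm}

Line 7 preserves the total multiplicity, so no multiplicity exceeds $2^{D-1}$. A finished gate has at most $2Nt+1$ entries of each multiplicity, hence at most $s$ entries. Therefore no list ever has more than $s^2$ entries.

\subsection{Approximation Analysis}

Write $x^{[h]}$ for the vector obtained by repeating each entry of $x$ exactly $h$ times. Algorithm~\ref{algo:reduce} looks at neither $R$ nor $\nu$. The next theorem is proved in Appendix~\ref{app:reduce}.

\begin{theorem}\label{thm:reduce}
Let a grammar generate the family $\F$ of $m$ templates. Algorithm~\ref{algo:reduce} returns a family $\G$ that uses at most
\[
s=O\Big(\frac{hN^3D^5}{\epsilon}\log\frac{hI}{\epsilon\delta}\Big)
\]
distinct templates, all from $\F$. With probability at least $1-\delta$, the families $\F$ and $\G$ are $\epsilon$-equivalent simultaneously for all symmetric norms $\nu$ such that
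\begin{equation}\label{eq:copies}
\nu^*(x^{[h]})\ge\frac{8\sqrt N}{\epsilon}\,\nu^*(x)\qquad\text{for all }x\in\mathbb{R}^m.
\end{equation}
\end{theorem}

Condition (\ref{eq:reward}) implies (\ref{eq:copies}) with a polynomial $h$. To see this, let $x\ge0$ be sorted in decreasing order and padded with zeros. Splitting the indices into dyadic blocks gives
\[
\nu^*(x)\le\sum_{i=0}^{D-1}x_{2^i}\varphi(2^i),\qquad\text{while}\qquad
\nu^*(x^{[h]})\ge x_{2^i}\varphi(h2^i)\ \text{ for each } i.
\]
Choose the least $b\ge q$ with $2^b\ge8D\sqrt N/\epsilon$, and put $h=2^{qb}$. Then $\nu^*(x^{[h]})\ge(2^b/D)\nu^*(x)$, which gives (\ref{eq:copies}).

\subsection{Complexity Analysis}\label{sec:complexity}

The templates of all gates have a common denominator, and numerators, of $\poly(I)$ bits. So for a nonzero sum of at most $2^{\poly(I)}$ of them, each nonzero eigenvalue lies between $2^{-\poly(I)}$ and $2^{\poly(I)}$. The same holds for the product of the nonzero eigenvalues, which is a coefficient of the characteristic polynomial up to sign.

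A list of at most $2N$ entries is its own spanner. For a longer list, let $V$ be the range of its sum. Greedily choose $2N$ entries whose sum $G$ has range $V$, and take determinants on $V$. While some entry has $K\not\preceq3G$, insert it. The new sum $G'$ satisfies $\det G'>4\det G$. Over the $2N+1$ chosen entries $K'$, the numbers $\mathrm{tr}(G'^{-1}K')$ add up to $\dim V\le N$, so one of them is below $1/2$. Remove that entry. The range is still $V$, and
\[
\det(G'-K')\ge\big(1-\mathrm{tr}(G'^{-1}K')\big)\det G'>2\det G.
\]
Thus a spanner is found after $\poly(I)$ exchanges, and Algorithm~\ref{algo:reduce} takes time $s^3\poly(I)$ in exact rational arithmetic.

It remains to solve the reduced problem. We use the following form of the ellipsoid method \cite[Theorem 4.3.13]{Grotschel88}. A finite convex function, given by an approximate evaluation oracle, can be minimized over a ball in oracle time polynomial in the dimension and in the bit lengths of the radius and the additive error.

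\begin{lemma}\label{lem:solve}
Let $\G$ consist of at most $2^D$ templates of the grammar, and let $R$ be admissible. Suppose that we know $\sum_{K\in\G}K$ and can evaluate $\|\cdot\|_\G$ to any precision. Then, in oracle time $\poly(I,\log(1/\epsilon))$, we can find the scores of a model on $\G$, and an upper bound on its objective that is at most $1+\epsilon$ times the optimum on $\G$.
\end{lemma}
\begin{proof}
Let $V$ be the range of $\sum_{K\in\G}K$, which is the set of attainable score vectors. Since $\|x\|_\infty\le\nu^*(x)\le\|x\|_1$, the seminorm $\|\cdot\|_\G$ is within a factor $2^{\poly(I)}$ of the Euclidean norm on $V$. By the proof of Proposition~\ref{prop:equiv}, its dual norm on $V$ is the least norm of a model with given scores. So the optimum equals
\[
\min_{z\in V}\Big\{R(z)+\max_{\alpha\in V}\big(\alpha^Tz-\tfrac12\|\alpha\|_\G^2\big)\Big\}.
\]
Both optimizers lie in balls of radius $2^{\poly(I)}$, so two nested runs of the ellipsoid method achieve any additive error. If $\|z\|\le2^{-2I-1}$ then $R(z)\ge2^{-I-1}$, and otherwise the regularizer is at least $2^{-\poly(I)}$. Hence additive error $\epsilon2^{-\poly(I)}$ is enough.
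\end{proof}

This proves Theorem~\ref{thm:main}(a). Run Algorithm~\ref{algo:reduce} with $\delta=0.1$ and apply Lemma~\ref{lem:solve}, both with accuracy $\epsilon/10$. By Proposition~\ref{prop:equiv}, passing from $\F$ to $\G$ and back costs a factor $(1+\epsilon/10)^2$ each time. The total factor is $(1+\epsilon/10)^5\le1+\epsilon$. Part (b) is proved in Appendix~\ref{app:hard}.

\section{Application to $p$-Block-Norm Regularization}\label{sec:p}

We now take $\nu=\ell_p$, so that
\[
\|\alpha\|_\F^{p^*}=\sum_j(\alpha^TK_j\alpha)^{p^*/2},\qquad p^*=\frac p{p-1}.
\]
A template $K$ of multiplicity $a$ can be replaced by the single kernel $a^{2/p^*}K$. The output of Algorithm~\ref{algo:reduce} is therefore an ordinary instance of the $p$-block-norm problem of \cite{Mao11}. In the next theorem, constant factors may depend on $p$, and constants in exponents do not.

\begin{theorem}\label{thm:p}
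Let $p>1$ be rational or infinite.
\begin{itemize}
\item[(a)] The scheme of Theorem~\ref{thm:main}(a) can be run in time $(I/\epsilon)^{O(p^*)}$. With probability at least $0.9$, Algorithm~\ref{algo:reduce} finds a family of
\[
O\big(N^{p^*/2+3}D^5\epsilon^{-p^*-1}\log(I/\epsilon)\big)
\]
distinct templates that is $\epsilon$-equivalent to $\F$ for all $p'$-block norms with $p'\ge p$.
\item[(b)] Let $k=\lceil p^*/2\rceil$. For all large $N$ there are data with $d\le N$ binary attributes for which every family drawn from $\F_{d,k}$, and $1$-equivalent to it, has $\Omega\big((N/\log N)^{p^*/2}\big)$ distinct templates.
\item[(c)] Under ETH, there are constants $c>0$ and $p_0>1$ with the following property. For $p\le p_0$, no randomized algorithm approximates within $\sqrt N$ in time $O(I^{cp^*})$, even for the hinge risk on $\F_{d,k}$.
\item[(d)] If $p^*$ is an even integer, the output of Theorem~\ref{thm:main}(a) can be computed deterministically in time $\poly(I,\log(1/\epsilon))$. Otherwise, computing $\OPT$ to relative error $2^{-B}$, with $B$ given in unary, is \#P-hard under Turing reductions, even for the hinge risk on $\F_{d,d}$.
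\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:p}. The first half of (d) adapts the tensor kernels of \cite{Salzo18} to grammars. It includes $p=4/3$, one of the values tested in \cite{Mao11}. For a single $p\le2$, block Lewis weights \cite{Manoj25} give a reweighted subfamily whose size matches (b) up to logarithmic factors.

For $1<p\le2$, a nearly optimal model is also close to the optimal model $\w^*$. The block norm $\|\cdot\|_{2,p}$ embeds isometrically into $L_p$, so half its square is $(p-1)$-strongly convex \cite{Ball94}. Hence the model $\w$ whose scores we return satisfies $\|\w-\w^*\|_{2,p}^2\le2\epsilon\,\OPT/(p-1)$. Runs with different test sentences therefore approximate the predictions of one and the same model.

\section{Conclusion}\label{sec:conclusion}

For computable symmetric block norms, the feasibility of learning with all templates is decided by the discount that the norm gives to copies. A polynomial discount lets us reduce any grammar to polynomially many templates before looking at the labels. Without it, even a crude approximation is impossible in polynomial time, assuming almost-everywhere ETH. In the range $1\le p<2$ recommended by Mao and Tsang, only the endpoint $p=1$ is intractable.

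These are complexity results: the polynomials are large, and we report no experiments. The guarantee covers the parts given to the algorithm, so new test inputs require a new run. A deterministic reduction, and a reduction that is valid for unseen inputs, remain open.

\appendix

\section{Proof of Theorem~\ref{thm:reduce}}\label{app:reduce}

The bound on $s$ follows from (\ref{eq:t}). For a PSD matrix $M$, call a template \emph{active} if $\langle K,M\rangle=\mathrm{tr}(KM)>1$. Let $c_\F(M)$ be the number of active templates of $\F$, counted with multiplicity. Put
\[
\ell=D^2,\qquad\eta=\frac{\epsilon}{3\ell},\qquad\theta=\frac1{2\ell h},
\]
so that (\ref{eq:t}) reads $\Gamma/\eta\le\theta t/2$. On nonnegative functions of $M$, define the linear operator
\[
(Uc)(M)=(1+\eta)\,c(M)+\theta\,c(6NM).
\]
It is monotone and satisfies $Uc\ge c$. Call $\F$ and $\G$ \emph{$a$-close} if $c_\G\le U^ac_\F$ and $c_\F\le U^ac_\G$ on all PSD matrices. Closeness parameters add along a chain of families, and they may always be increased.

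\begin{lemma}\label{lem:compose}
Let $\G$ be $a$-close to $\F$, and let $\G'$ be $a'$-close to $\F'$. Then the unions are $\max(a,a')$-close, and the conjunctions are $(a+a')$-close. Pooling $\F$ and $\G$ by the same matrix leaves them $a$-close.
\end{lemma}
\begin{proof}
Counting functions add under union. Pooling replaces $c_\F(M)$ by $c_\F(W^TMW)$. For conjunction, the identity $\langle K\circ H,M\rangle=\langle K,H\circ M\rangle$ gives
\[
c_{\F\circ\mathcal{H}}(M)=\sum_{H\in\mathcal{H}}c_\F(H\circ M),
\]
and $H\circ M$ is PSD by the Schur product theorem. These operations on $c_\F$ are monotone and commute with $U$. For a conjunction, replace one factor at a time.
\end{proof}

\begin{lemma}\label{lem:halve}
Conditionally on the past, with probability at least $1-\delta/(gD)$, the families before and after one execution of lines 5--7 are $1$-close.
\end{lemma}
\begin{proof}
We first count the sets of active entries that can occur as $M$ varies. Any $N^2+1$ entries satisfy a nontrivial relation $\sum_j\lambda_jK_j=0$, and we may assume $\sum_j\lambda_j\ge0$. If exactly those with $\lambda_j>0$ were active, we would get $0=\sum_j\lambda_j\langle K_j,M\rangle>\sum_j\lambda_j\ge0$. So the VC dimension is at most $N^2$. By Sauer's lemma, there are at most $(s^2+1)^{N^2}$ active sets.

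Fix an active set, and let $a$ be the number of paired entries in it. A pair with exactly one active entry changes the count by $\pm2^e$, with a uniformly random sign. Other pairs do not change it. By Hoeffding's inequality, the total change exceeds $2^e\sqrt{2a\Gamma}$ in absolute value with probability at most $2\exp(-\Gamma)$. So, with probability at least $1-\delta/(gD)$, the counting functions $c$ before and $c'$ after the step satisfy
\[
|c'(M)-c(M)|\le2^e\sqrt{2a\Gamma}\le2^e\Big(\frac{\eta a}2+\frac\Gamma\eta\Big)\le\frac\eta2\,c(M)+\frac\theta2\,2^et
\]
for all $M$.

If $a=0$, then $c'(M)=c(M)$. If $a>0$, some paired entry $K$ is active. It belonged to $\mathcal{L}$ when each spanner $\mathcal{B}$ was chosen, so
\[
1<\langle K,M\rangle\le3\sum_{K'\in\mathcal{B}}\langle K',M\rangle.
\]
Thus each of the $t$ disjoint spanners has an entry with $\langle K',6NM\rangle>1$. These entries are present before and after the step, so $2^et\le\min\{c(6NM),c'(6NM)\}$. In both cases,
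\[
|c'(M)-c(M)|\le\frac\eta2\,c(M)+\frac\theta2\min\{c(6NM),c'(6NM)\}.
\]
This gives $c'\le Uc$. It also gives $c\le Uc'$, because $(1-\eta/2)^{-1}\le1+\eta\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduce}]
With probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:halve} holds in all $gD$ executions. Each gate then adds at most $D$ to the closeness parameter. By Lemma~\ref{lem:compose} and induction, the list at a gate of derivation size $D'$ is $D'D$-close to the family of that gate. Hence $\G$ is $\ell$-close to $\F$. The rest of the argument is deterministic.

Fix $\alpha$, and fix $\nu$ satisfying (\ref{eq:copies}). Let $x$ and $y$ list the numbers $\sqrt{\alpha^TK\alpha}$ over $\F$ and $\G$, in decreasing order and padded with zeros. Both have at most $m$ nonzero entries. For $u>0$, put
\[
n_x(u)=\#\{j:x_j>u\}=c_\F(\alpha\alpha^T/u^2),
\]
and define $n_y$ likewise. We have $(1+\eta)^\ell\le1+\epsilon/2$. For $k\ge1$ we also have $\binom\ell k(1+\eta)^{\ell-k}\theta^k\le2(\ell\theta)^k\le h^{-k}$. With $\lambda=\sqrt{6N}$, expanding $U^\ell$ therefore gives
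\[
n_y(u)\le\Big(1+\frac\epsilon2\Big)n_x(u)+\sum_{k=1}^{\ell}h^{-k}n_x(u/\lambda^k).
\]
For every positive integer $a$, we have $\sum_{j\le a}y_j=\int_0^\infty\min\{a,n_y(u)\}\,du$. The function $\min\{a,\cdot\}$ is subadditive, so
\begin{equation}\label{eq:major}
\sum_{j\le a}y_j\le\Big(1+\frac\epsilon2\Big)\sum_{j\le a}x_j+\sum_{k=1}^{\ell}\lambda^kh^{-k}\sum_{j\le ah^k}x_j.
\end{equation}

Let $Ex$ be the sequence whose $j$th entry is the mean of the $j$th block of $h$ consecutive entries of $x$. It is decreasing and has at most $m$ nonzero entries. Inequality (\ref{eq:major}) says that the partial sums of $y$ are at most those of the decreasing sequence $(1+\epsilon/2)x+\sum_k\lambda^kE^kx$. Symmetric norms are monotone for this order, which is weak majorization \cite[Chapter IV]{Bhatia97}. Hence
\[
\nu^*(y)\le\Big(1+\frac\epsilon2\Big)\nu^*(x)+\sum_{k=1}^{\ell}\lambda^k\nu^*(E^kx).
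\]
The sequence $(Ex)^{[h]}$ is an average of permutations of $x$, so its norm is at most $\nu^*(x)$. By (\ref{eq:copies}),
\[
\lambda\,\nu^*(Ex)\le\frac{\sqrt6\,\epsilon}{8}\,\nu^*(x)\le\frac\epsilon3\,\nu^*(x).
\]
Iterating this bound and using $\sum_{k\ge1}(\epsilon/3)^k\le\epsilon/2$, we obtain $\nu^*(y)\le(1+\epsilon)\nu^*(x)$. The same argument applies with $\F$ and $\G$ exchanged.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:hard}

Given $\alpha\in\{-1,1\}^N$, take one training example with two outputs. The correct output consists of the parts with $\alpha_i=1$, and the wrong one consists of the rest. With $C=1$ and cost $1$, the hinge risk is $R(z)=(1-\alpha^Tz)_+$. Then
\[
\OPT=\min_{u\ge0}\Big\{\frac{u^2}2+(1-u\|\alpha\|_\F)_+\Big\}
\]
is nonincreasing in $\|\alpha\|_\F$, and
\begin{equation}\label{eq:opt}
\OPT=\frac{1}{2\|\alpha\|_\F^2}\qquad\text{whenever }\|\alpha\|_\F\ge1.
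\end{equation}
For binary attributes, put $\chi_T(i)=\prod_{j\in T}(-1)^{x_{ij}}$. Since $A_j(i,i')=(1+(-1)^{x_{ij}+x_{i'j}})/2$, we have
\begin{equation}\label{eq:fourier}
\alpha^TK_S\alpha=2^{-|S|}\sum_{T\subseteq S}\langle\alpha,\chi_T\rangle^2.
\end{equation}
The next lemma groups clauses in the manner of P\u{a}tra\c{s}cu and Williams \cite{Patrascu10}, and creates a gap by random linear hashing.

\begin{lemma}\label{lem:sat}
Fix a positive integer $k$ and $\gamma\in(0,1)$. Let $\tau=2^b$ be large enough in terms of $k$ and $\gamma$. Suppose that an integer $0\le e\le\tau$ satisfies
\begin{equation}\label{eq:flat}
\varphi(\tau^{4k}2^e)\le2\tau\,\varphi(2^e).
\end{equation}
Put $N=\tau^{\lceil3/\gamma\rceil}$ and $\sigma=2^{k-1}/(N\varphi(2^e))^2$. A 3-CNF formula with at most $kb$ clauses can be mapped in randomized time $\tau^{c_0}$, where $c_0$ depends only on $\gamma$, to an instance of the above form on $2^e$ copies of $\F_{d,k}$. If the formula is satisfiable, then $\OPT\le\sigma$. Otherwise $\OPT>2N^{1-\gamma}\sigma$ with probability at least $0.9$.
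\end{lemma}
\begin{proof}
Split the clauses into $k$ groups of at most $b$. Create one attribute for each group and each assignment to its variables that satisfies its clauses. Then $d\le k\tau^3$, so $|\F_{d,k}|\le(d+1)^k\le\tau^{4k}$.

We give attribute $j$ a vector $a_j$ over $\mathbb{F}_2$. There is one coordinate for each group. There is also one coordinate for each variable and each unordered pair of groups that both contain it. The vector $a_j$ has a $1$ in the coordinate of its own group. In each coordinate of the second kind that involves its group, it has the value assigned to the variable. Its other entries are zero. Let $a_0$ be $1$ on the group coordinates and $0$ elsewhere. A set $T$ of at most $k$ attributes has $\sum_{j\in T}a_j=a_0$ exactly when it picks one assignment from each group and these assignments agree. So such a set exists if and only if the formula is satisfiable.

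Draw independent uniform vectors $\xi_1,\ldots,\xi_N$ over $\mathbb{F}_2$, and set $x_{ij}=\xi_i\cdot a_j$ and $\alpha_i=(-1)^{\xi_i\cdot a_0}$. Build $\F_{d,k}$ as in Section~\ref{sec:grammar}, and take the union of the result with itself $e$ times. This gives the family $\F$ within the stated time.

If the formula is satisfiable, then $\chi_T=\alpha$ for some $T$ of size $k$. By (\ref{eq:fourier}), $\alpha^TK_T\alpha\ge2^{-k}N^2$. This template occurs $2^e$ times, so $\|\alpha\|_\F^2\ge2^{-k}N^2\varphi(2^e)^2$. Now (\ref{eq:opt}) gives $\OPT\le\sigma$.

Otherwise, each $\langle\alpha,\chi_T\rangle$ with $|T|\le k$ is a sum of $N$ independent uniform signs. With probability at least $0.9$, all their squares are at most $2N\ln(20\tau^{4k})$. By (\ref{eq:fourier}) and (\ref{eq:flat}),
\[
\|\alpha\|_\F^2\le2N\ln(20\tau^{4k})\,\varphi(\tau^{4k}2^e)^2\le8N\tau^2\ln(20\tau^{4k})\,\varphi(2^e)^2.
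\]
Hence $\OPT/\sigma\ge N/(2^{k+3}\tau^2\ln(20\tau^{4k}))$. Since $N^\gamma\ge\tau^3$, this exceeds $2N^{1-\gamma}$ for large $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Suppose that a polynomial-time algorithm approximates within $N^{1-\gamma}$. We may take $\gamma$ rational. Fix $k$. Condition (\ref{eq:reward}) fails for every $q\ge4k$, and $\varphi$ is nondecreasing. So, for infinitely many $b$, some $e\le\tau=2^b$ has $\varphi(\tau^{4k}2^e)/\varphi(2^e)<\tau$.

Given a formula with $v$ clauses, put $b=\lceil v/k\rceil$. Compute these ratios for all $e\le\tau$ within a factor $1.1$, and choose the smallest. For infinitely many $v$, the chosen $e$ satisfies (\ref{eq:flat}). Apply Lemma~\ref{lem:sat}, run the approximation algorithm, and compare its answer with a rational number between $N^{1-\gamma}\sigma$ and $2N^{1-\gamma}\sigma$. For all large such $v$, this decides satisfiability with probability at least $0.8$. The time is $\tau^{O(1)}=2^{O(v/k)}$, where the constant in the exponent does not depend on $k$. For large $k$, this contradicts almost-everywhere ETH.

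If $\varphi(a)=a^{o(1)}$, then $e=0$ satisfies (\ref{eq:flat}) for all large $b$. The reduction then needs no evaluation of $\varphi$ and works for all large $v$, which contradicts ETH.
\end{proof}

\section{Proof of Theorem~\ref{thm:p}}\label{app:p}

\begin{proof}
Put $r=p^*/2$.

(a) Take $h=\lceil(8\sqrt N/\epsilon)^{p^*}\rceil$. For every $p'\ge p$, repeating each entry $h$ times multiplies the dual norm by at least $h^{1/p^*}$. So (\ref{eq:copies}) holds, and Theorem~\ref{thm:reduce} and Section~\ref{sec:complexity} apply.

(b) Let $d=\lfloor c_1(N/\ln N)^{r/k}\rfloor$ for a small constant $c_1\in(0,1)$. Choose the binary attributes at random. By Hoeffding's inequality, some choice has $(\sum_i\chi_T(i))^2\le c_2N\ln N$ for all nonempty $T$ with $|T|\le2k$, where $c_2$ depends only on $k$.

Let $\G$ be $1$-equivalent to $\F=\F_{d,k}$, and let $|\G|$ be its total multiplicity. All templates have unit diagonal. Testing a coordinate vector therefore gives
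\[
|\G|^{1/r}\le4|\F|^{1/r}\le4(2c_1)^{k/r}N/\ln N.
\]
Suppose that $\G$ omits $K_T$ for some $T$ of size $k$, and take $\alpha=\chi_T$. By (\ref{eq:fourier}), $\alpha^TK_T\alpha\ge2^{-k}N^2$, while $\alpha^TK_S\alpha\le c_2N\ln N$ for every other $S$ of size at most $k$. Hence
\[
\|\alpha\|_\G^2\le4c_2(2c_1)^{k/r}N^2<2^{-k-2}N^2\le\tfrac14\|\alpha\|_\F^2
\]
when $c_1$ is small, a contradiction. So $\G$ contains all $\binom dk=\Omega((N/\ln N)^r)$ templates of order $k$, and the same bounds show that they are distinct.

(c) Take $k=\lfloor p^*/4\rfloor\ge1$, $\gamma=1/2$ and $e=0$. Then $\varphi(\tau^{4k})=\tau^{4k/p^*}\le\tau$, so Lemma~\ref{lem:sat} applies for all large $b$. As in Appendix~\ref{app:hard}, an algorithm with running time $O(I^{cp^*})$ would decide satisfiability in time $O(2^{c_0(1+cp^*)v/k})$. Since $p^*\le8k$, the exponent is at most $c_0(1/k+8c)v$. This is less than $\delta_0v$ when $c$ is small and $p$ is close to $1$.

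(d) Suppose first that $r$ is an integer. The matrix $T_r(\F)=\sum_{K\in\F}K^{\otimes r}$ can be computed exactly, gate by gate. A union becomes a sum, a conjunction becomes an entrywise product, and pooling by $W$ becomes pooling by $W^{\otimes r}$. We have
\[
\|\alpha\|_\F^{2r}=(\alpha^{\otimes r})^TT_r(\F)\,\alpha^{\otimes r},\qquad\sum_{K\in\F}K=T_1(\F).
\]
So Lemma~\ref{lem:solve} applies to $\F$ itself.

Now suppose that $r$ is not an integer. We reduce from counting vertex covers, which is \#P-complete \cite{Provan83}. Take a graph with vertices $1,\ldots,d$ and $L\ge1$ edges, and let the attributes be its vertices. For each edge, create two parts with signs $\alpha_i=+1$ and $-1$ that differ exactly on the two endpoints. Add $b\ge1$ further pairs of opposite signs that differ on every attribute. Let parts from different pairs differ on every attribute.

Then $\alpha^TK_\emptyset\alpha=0$. A nonempty $S$ that touches $u$ edges has $\alpha^TK_S\alpha=2(u+b)$. Let $n_u$ be the number of such sets, so that $n_L$ is the number of vertex covers. By (\ref{eq:opt}), a high-precision value of $\OPT$ on $\F_{d,d}$ gives a high-precision value of
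\[
f(b)=\sum_{u=0}^Ln_u(u+b)^r.
\]

Let $\kappa=\lceil r\rceil$, and let $\partial$ be the forward difference operator. The $\kappa$th derivative of $x^r$ is a positive multiple of $x^{r-\kappa}$, and hence of $\int_0^\infty\exp(-\zeta x)\zeta^{\kappa-r-1}d\zeta$. Integrating it over $\kappa$ unit shifts and substituting $y=\exp(-\zeta)$ gives, for $x\ge1$,
\[
\partial^\kappa x^r=\int_0^1y^{x-1}\omega(y)\,dy,\qquad
\omega(y)=c_r(1-y)^\kappa\big(\ln(1/y)\big)^{-r-1},
\]
with a constant $c_r>0$. Therefore, for $0\le j\le L$,
\[
(\partial^\kappa f)(j+1)=\sum_{u=0}^LH_{ju}n_u,\qquad H_{ju}=\int_0^1y^{j+u}\omega(y)\,dy.
\]
The entries of $H$ are finite differences of $x^r$, so they can be computed to any precision in polynomial time. The weight $\omega$ is bounded below on $[1/3,2/3]$. Thus $H$ dominates, in the PSD order, a constant multiple of the matrix $\big(\int_{1/3}^{2/3}y^{j+u}dy\big)_{j,u}$. That matrix is positive definite and rational, with $\poly(L)$ bits, so the least eigenvalue of $H$ is at least $2^{-\poly(L)}$. Polynomially many bits of $f(1),\ldots,f(L+\kappa+1)$ therefore determine the integers $n_u$, by solving the linear system and rounding.
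\end{proof}

\end{document}
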